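# A finite power threshold for storing one bit under persistent noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

An actively repaired memory dissipates for as long as it holds its contents, and in familiar designs a longer lifetime demands more power. How much power does one bit need when the number of physical cells is unrestricted? Here we answer this question in Tanabe's effective Markov model. Binary cells flip independently at rate $\lambda$, single-cell repair is capped at rate $\rho\lambda$, and the hardware that evaluates the repair rule is not charged. There is a finite threshold, at an entropy production rate of $8\lambda(1+1/\rho)$ in units of $k_{\mathrm B}$. Below it, no memory of any size keeps its decoding error arbitrarily small throughout a long interval, even with auxiliary states and time-dependent repair. At any fixed rate above it, autonomous memories of $M$ cells retain the bit for a time exponential in $\sqrt M$. The result extends to any fixed number of equiprobable messages and to identical finite-state cells with independent, irreducible, detailed-balance noise, with repair capped at $\rho$ times each noise rate. The threshold then depends on the noise only through its spectral gap, and on the number of messages through an optimal partition of Gaussian space. We also prove a Friedland–Hayman inequality on the hypercube, which gives a nonasymptotic trade-off between power and logical flip rate for stationary one-bit memories with symmetric binary cells.

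Landauer's principle assigns a definite price to the erasure of one bit[1]. A bit that is exposed to noise and continuously repaired has a second price, paid per unit time. In models of electronic memories this price is tied to reliability: the lifetime is extended by raising the supply voltage or coupling more units, and both increase the dissipation[2,3]. General results bound the cost of holding a prescribed distribution[4,5], but do not say which distribution should represent the bit.

Tanabe[6] recently optimized over encodings for large messages, obtaining the capacity and the minimum dissipation at every information density below it. In the dilute limit, the cost per logical bit is $4\lambda(1+1/\rho)\ln2$. This is an amortized price. For one bit in a large register, that work gives it only as a lower bound. Its constructions hold every cell at a fixed bias, so their dissipation is proportional to the number of cells, which must grow with the lifetime. This leaves open whether bounded power can keep one bit for arbitrarily long, and if so how much is needed.

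We show that bounded power suffices, and that the least sufficient power is $2/\ln2\approx2.89$ times the amortized price. The proof identifies storage of a fixed message set with a spectral partition problem[7] in Gaussian space. For two messages that problem is governed by the Friedland–Hayman inequality[8], whose standard proofs use rearrangement[9,10]. We give a short proof that also works on the discrete hypercube. It builds on the observation of Latała and Oleszkiewicz[11] that the modulus of an odd function is even, and so obeys a Poincaré inequality with twice the usual gap.

## Physical model and retention criteria

A register $S=(S_1,\ldots,S_M)$ consists of cells with a common finite alphabet of at least two states. Together with auxiliary variables $A$, it forms a finite-state Markov jump process $Z=(S,A)$. A noise channel moves each cell from $z$ to $z'$ at rate $L(z,z')$, whatever the other variables are doing. These rates are irreducible and satisfy detailed balance. Their spectral gap, the slowest relaxation rate of one cell, is denoted by $\gamma$.

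A repair transition changes at most one cell. At every state and time, the total repair rate for moving a given cell from $z$ to $z'$ is at most $\rho L(z,z')$, where $0<\rho<\infty$. Repair may otherwise depend on the whole state and on time. Transitions that change only $A$ are unrestricted. The model of Ref. 6 is the case of *symmetric bits*, with flip rate $\lambda$, repair cap $r=\rho\lambda$ and gap $\gamma=2\lambda$.

A message $X$, uniform on a fixed set of $Q\ge2$ values, is encoded in the initial state. All messages share one generator, and the decoder reads only $S$. We write $\Sigma$ for the channel-resolved entropy production of the message-averaged ensemble during $[0,\tau]$, in units of $k_{\mathrm B}$. As in Ref. 6, we assume a well-defined entropy balance and exclude preparation, readout and the internal cost of evaluating the repair rule. We use the word power for the entropy production rate.

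For a stationary memory, let $\sigma_{\mathrm{ss}}$ be this rate, and let the hazard $\kappa$ be the mean number of changes of the decoded message per unit time. The probability of any change during the interval is at most $\kappa\tau$. Our construction makes this probability small. Our converse needs only the weaker condition that the decoding error is small at each individual time.

## Exact power threshold

With norms taken in the standard Gaussian measure on $\mathbb R^n$, define

$$\mathcal G_Q=\inf\left\{\frac1Q\sum_{a=1}^Q\|\nabla u_a\|^2:\ u_a\ge0,\ \|u_a\|=1,\ u_au_{a'}=0\text{ for }a\ne a'\right\}. \qquad (1)$$

The infimum runs over all dimensions $n$ and all such functions in the Gaussian Sobolev space $H^1$. It is the least mean Dirichlet ground-state energy of $Q$ disjoint regions. Our main result is that the power threshold is

$$\sigma_Q=4\gamma\left(1+\frac1\rho\right)\mathcal G_Q, \qquad (2)$$

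in the following sense.

**Converse.** For every $\sigma<\sigma_Q$ there are $\varepsilon_0>0$ and $\tau_0<\infty$, depending only on $\sigma$, $Q$, $\rho$ and $L$, with this property. If $\tau\ge\tau_0$ and the message can be decoded with error at most $\varepsilon_0$ at every time in $[0,\tau]$, then $\Sigma>\sigma\tau$. This holds for every register size, initial encoding, auxiliary system and time-dependent repair rule.

**Attainability.** For every $\sigma>\sigma_Q$ there is $c>0$ such that, for all large $M$, an autonomous memory without auxiliary variables starts correctly decoded, has a stationary physical ensemble and satisfies

$$\sigma_{\mathrm{ss}}<\sigma,\qquad \kappa\le\gamma e^{-c\sqrt M}. \qquad (3)$$

Above the threshold, a longer lifetime therefore requires more cells but no more power. A failure probability $\varepsilon$ over a long interval $\tau$ is achieved with $M=O(\ln^2(\gamma\tau/\varepsilon))$.

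For two messages $\mathcal G_2=1$, so the cost of one bit is $4\gamma(1+1/\rho)$. With symmetric bits it is

$$\sigma_2=8\lambda\left(1+\frac1\rho\right). \qquad (4)$$

The converse has three steps (Methods). An entropy balance first shows that the total dissipation is asymptotically at least $1+1/\rho$ times that of the noise on the register. Its boundary correction is independent of $M$, which matters because the register may be arbitrarily large. Next, bounded dissipation and vanishing error imply that any bounded set of cells can be discarded without losing the message. After the influential cells have been discarded, the invariance principle of Mossel, O'Donnell and Oleszkiewicz[12] replaces the others by Gaussian variables. Thus the Gaussian structure in equation (1) is derived, and the converse places no restriction on the encoding.

## Attainability with collective variables

For one bit stored in symmetric cells $s_i=\pm1$, consider the magnetization $m=\sum_is_i$ and decode by its sign. The limiting optimal distribution is

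$$\pi(s)=2^{-M}\,\frac{m^2}{M}. \qquad (5)$$

It displaces $m$ by only order $\sqrt M$, the size of an equilibrium fluctuation, and has a node at the decision boundary. The construction widens this node into a thin layer of exponentially small probability.

The square root of $2^M\pi$ behaves like a wave function. When it varies slowly, the dissipation is proportional to its kinetic energy. Creating the node has a finite cost, but deepening the barrier inside the layer is almost free because the layer is rarely occupied. A layer that is thin on the scale of the fluctuations still takes order $\sqrt M$ flips to cross, which gives equation (3).

For general $Q$, the same construction uses $n$ sums of the slowest eigenfunction of the noise, with $n$ independent of $M$. The repair rule reads only these sums and the cell being repaired. One sum suffices for one bit.

## Reliability at a fixed power budget

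For symmetric bits we also obtain a nonasymptotic statement. Every stationary one-bit memory whose two decoder outputs are equally likely satisfies

$$\frac{\sigma_{\mathrm{ss}}}{\sigma_2}+\frac{\kappa}{\lambda}\ge1. \qquad (6)$$

The register size is arbitrary, and auxiliary variables are allowed. An unrepaired physical bit attains equality, and the memories of equation (3) approach equality at the other extreme. At half the threshold power, no amount of redundancy makes the decoded bit flip less than half as often as a bare cell.

Let $\kappa_{\min}(\Delta)$ be the infimum of the hazard over these memories subject to $\sigma_{\mathrm{ss}}\le(1-\Delta)\sigma_2$. For fixed $\rho$ and small $\Delta>0$, an explicit majority memory shows that equation (6) is sharp up to a logarithm:

$$\lambda\Delta\le\kappa_{\min}(\Delta)\le C_\rho\,\lambda\Delta\ln(1/\Delta). \qquad (7)$$

In the same class, for $M\ge2$ and any power,

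$$\ln\frac{\lambda}{2\kappa}\le\sqrt{8M\left(\frac{\sigma_{\mathrm{ss}}}{4\lambda}+\ln2\right)}\;\ln[M(1+\rho)]. \qquad (8)$$

The growth $\sqrt M$ in equation (3) is therefore optimal in this class, up to a logarithmic factor.

Equation (6) follows from an inequality for real functions $h$ on the uniform hypercube. With $s^i$ denoting $s$ with bit $i$ flipped,

$$\mathbb E\big[h|h|\big]=0\quad\Longrightarrow\quad\sum_i\mathbb E\left[\left(\frac{h(s)-h(s^i)}2\right)^2\right]\ge\mathbb Eh^2. \qquad (9)$$

The Poincaré inequality has the same conclusion when $\mathbb Eh=0$. Here the positive and negative parts of $h$ instead have equal $L^2$ norms, which is the condition supplied by equiprobable outputs. The Gaussian version of equation (9) is the known Gaussian form of the Friedland–Hayman inequality[8,9]. We are not aware of an earlier statement on the hypercube.

## From one bit to many

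Let $-\xi=-2.338\ldots$ be the first zero of the Airy function. As $Q\to\infty$,

$$\mathcal G_Q=\tfrac12\ln Q+(\xi+o(1))\left(\tfrac12\ln Q\right)^{1/3}. \qquad (10)$$

For $K$ logical bits in symmetric cells, the threshold is consequently

$$\sigma_{2^K}=\lambda\left(1+\frac1\rho\right)\left[4K\ln2+(8\xi+o(1))\left(\tfrac12K\ln2\right)^{1/3}\right]. \qquad (11)$$

The leading term recovers the dilute limit of Ref. 6. In units of $\lambda(1+1/\rho)$, a bit costs 8 when stored alone and approaches 2.77 when stored jointly with many others. The excess per bit decays as $K^{-2/3}$.

## Physical scope and implications

Under persistent independent noise with detailed balance, the model imposes no unbounded trade-off between power and lifetime. It imposes a threshold, which depends on the noise only through its slowest relaxation rate. Power that grows without limit with the lifetime must therefore come from further constraints, such as a fixed register size or a restricted architecture.

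The assumptions limit this conclusion. Passive memories, whose energy landscape suppresses the noise transitions, lie outside the model. The repair rule uses global sums, and we do not estimate the cost of distributing them. The general converse gives no useful numerical value of $\varepsilon_0$. Equation (6) is quantitative, but its hazard counts every change of the decoded bit, including rapid recrossings. Finally, we do not evaluate $\mathcal G_Q$ for an individual $Q\ge3$ or remove the logarithms in equations (7) and (8).

# Methods

## Model conventions and entropy balance

Write $\mu$ for the equilibrium distribution of the noise, both on one cell and on the register. An edge $e=\{s,s'\}$ is a pair of configurations joined by a noise transition. Its conductance $c_e$ is the equilibrium noise flux in either direction. For a distribution $p=f\mu$ and a real function $\psi$, put

$$\Phi(p)=\sum_ec_e[f(s)-f(s')]\ln\frac{f(s)}{f(s')},\qquad \mathcal E(\psi)=\sum_ec_e[\psi(s)-\psi(s')]^2.$$

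The influence $\mathrm{Inf}_i(\psi)$ is the $\mu$-average of the variance of $\psi$ over cell $i$, and $\mathrm{Inf}(\psi)=\sum_i\mathrm{Inf}_i(\psi)$. The elementary bound $(y-y')\ln(y/y')\ge4(\sqrt y-\sqrt{y'})^2$ and the definition of the gap give

$$\Phi(p)\ge4\mathcal E(\sqrt f)\ge4\gamma\,\mathrm{Inf}(\sqrt f). \qquad (12)$$

For symmetric bits, $\mathcal E=2\lambda\,\mathrm{Inf}$. The relative entropy $D=\sum_sp(s)\ln f(s)$ satisfies $\Phi\ge\alpha D$, with $\alpha>0$ depending only on $L$. This follows from the logarithmic Sobolev inequality and its tensorization[13]. For symmetric bits one may take $\alpha=4\lambda$.

Consider any initial ensemble, with entropy production rate $\sigma(t)$ and register marginal $p_t$. The noise makes $p_t$ positive for $t>0$. Orient each edge so that $f(s)\ge f(s')$, and set

$$x=\ln\frac{f(s)}{f(s')},\qquad J=c_e[f(s)-f(s')].$$

Let $F$ be the total repair flux from $s'$ to $s$, let $B$ be the reverse flux, and put $j=F-B$. The log-sum inequality, applied over auxiliary states and repair channels, and the master equation give

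$$\sigma(t)\ge\sum_e\left[Jx+j\ln(F/B)\right],\qquad \dot D=\sum_e(j-J)x.$$

The rate cap implies $Fx\le\rho c_ef(s')x\le\rho J$. If $j>0$, then $j\ln(F/B)\ge j^2/F$. Completing the square therefore gives, for every $\theta\ge0$,

$$j\ln(F/B)-\theta jx\ge-\tfrac14\theta^2Fx^2\ge-\tfrac14\rho\theta^2Jx.$$

If $j\le0$, the left side is nonnegative and the same bound holds. Since $\Phi=\sum_eJx$,

$$\sigma(t)\ge\theta\dot D+\left(1+\theta-\tfrac14\rho\theta^2\right)\Phi(p_t). \qquad (13)$$

The use of a multiplier for the entropy balance follows Ref. 6. To remove the extensive boundary term, we let it depend on time. Take $\theta(t)=\min\{\alpha t,2/\rho\}$ and $t_0=2/(\rho\alpha)$. For $\tau\ge t_0$, integration by parts gives

$$\int_0^\tau\theta\dot D\,dt\ge-\alpha\int_0^{t_0}D\,dt\ge-\int_0^{t_0}\Phi\,dt.$$

The coefficient of $\Phi$ in (13) is at least one before $t_0$, and equals $1+1/\rho$ afterwards. The integrated entropy production is thus at least $(1+1/\rho)\int_{t_0}^\tau\Phi\,dt$.

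Apply this to each ensemble conditioned on $X=a$, whose register marginal is $p_{a,t}$. Environmental entropy flow is linear in the ensemble. Hence $\Sigma$ equals the mean conditional entropy production plus $I(X;Z_\tau)-I(X;Z_0)$, as in equation (14) of Ref. 6. This difference of mutual informations is at least $-\ln Q$, so

$$\Sigma\ge\left(1+\frac1\rho\right)\int_{t_0}^\tau\frac1Q\sum_a\Phi(p_{a,t})\,dt-\ln Q. \qquad (14)$$

## Reflection proof of the two-message inequality

We prove (9) together with its Gaussian version, in which $\mathrm{Inf}(h)$ means $\|\nabla h\|^2$. In both settings, $\mathrm{Inf}(h)=\sum_kk\|h^{(k)}\|^2$, where $h^{(k)}$ is the Walsh or Hermite component of degree $k$. This component has parity $(-1)^k$ under $s\mapsto-s$. Taking the modulus of a function does not increase $\mathrm{Inf}$.

Write $h=u+o$ as the sum of its even and odd parts, and put $v=|o|$. Let $\bar u=\mathbb Eu$ and $\bar v=\mathbb Ev$. Replacing $h$ by $-h$ if necessary, assume $\bar u\ge0$. Orthogonality gives $\mathbb Eh^2=\mathbb Eu^2+\mathbb Ev^2$ and $\mathrm{Inf}(h)=\mathrm{Inf}(u)+\mathrm{Inf}(o)$. Since $u$ and $v$ are even,

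$$\mathrm{Inf}(u)\ge2(\mathbb Eu^2-\bar u^2),\qquad \mathrm{Inf}(o)\ge\max\{\mathbb Ev^2,\ 2(\mathbb Ev^2-\bar v^2)\}. \qquad (15)$$

The even part of $h|h|$ is

$$H=\tfrac12\big[(u+v)|u+v|+(u-v)|u-v|\big],$$

so $\mathbb EH=0$ by hypothesis. It equals $2uv$ when $|u|\le v$, and $\operatorname{sgn}(u)(u^2+v^2)$ otherwise. Below, subscripts $+$ and $-$ denote positive and negative parts.

Suppose first that $\bar u\ge\bar v$. The identity $u^2+v^2+H=(u+v)_+^2+(u-v)_+^2$ and Jensen's inequality give $\mathbb Eh^2\ge2(\bar u^2+\bar v^2)$. By (15),

$$\mathrm{Inf}(h)\ge2\mathbb Eh^2-2(\bar u^2+\bar v^2)\ge\mathbb Eh^2.$$

Suppose instead that $\bar u<\bar v$, and put $q=\bar u/\bar v\in[0,1)$. Pointwise,

$$u^2+q^2v^2+qH\ge(u+qv)_+^2.$$

For $u\ge-v$ this follows from $H\ge2uv$. For $u<-v$ the right side vanishes and the left side is $(1-q)(u^2-qv^2)\ge0$. Jensen's inequality now gives $\mathbb Eu^2+q^2\mathbb Ev^2\ge4\bar u^2$. Average the two bounds on $\mathrm{Inf}(o)$ in (15), with weights $1-q^2$ and $q^2$. The result is

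$$\mathrm{Inf}(h)\ge\mathbb Eh^2+\left(\mathbb Eu^2+q^2\mathbb Ev^2-4\bar u^2\right)\ge\mathbb Eh^2.$$

This proves both versions.

For an admissible pair in (1), the Gaussian version with $h=u_1-u_2$ gives $\|\nabla u_1\|^2+\|\nabla u_2\|^2\ge2$. The functions $\sqrt2\,y_+$ and $\sqrt2\,y_-$ on the real line attain equality. Thus $\mathcal G_2=1$.

## Separating Gaussian amplitudes

The converse produces functions that are only nearly disjoint, in a dimension that may diverge. We need to separate them with estimates independent of the dimension.

Let $v_1,\ldots,v_Q$ be nonnegative Gaussian $H^1$ functions. Put $V=(\sum_a|\nabla v_a|^2)^{1/2}$, and let $O$ be the set where at least two of them are positive. We use the signed combinations familiar from partition problems[7] and smooth them with the Ornstein–Uhlenbeck semigroup $P_t$:

$$h_a=v_a-\sum_{a'\ne a}v_{a'},\qquad g_a=P_th_a.$$

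For $a\ne a'$ we have $h_a+h_{a'}\le0$, and hence $g_a+g_{a'}\le0$. The functions $(g_a)_+$ are therefore exactly disjoint. We claim that

$$\begin{aligned}\|g_a-h_a\|&\le\sqrt{Qt}\,\|V\|,\\ \Big(\sum_a\|\nabla(g_a)_+\|^2\Big)^{1/2}&\le\left[1+\sqrt Q\,\Pr(O)^{(\tanh t)/2}\right]\|V\|.\end{aligned} \qquad (16)$$

The first bound follows from the Hermite expansion, $(1-e^{-kt})^2\le kt$ and $|\nabla h_a|\le\sqrt Q\,V$.

For the second, the gradient of $v_a$ vanishes almost everywhere on its zero set. Thus $|\nabla h_a|\le V+\sqrt Q\,V\mathbf 1_O$. Since $\nabla P_t=e^{-t}P_t\nabla$ and at most one $g_a$ is positive at each point,

$$\Big(\sum_a|\nabla(g_a)_+|^2\Big)^{1/2}\le P_tV+\sqrt Q\,P_t(V\mathbf 1_O).$$

Nelson's hypercontractive inequality[14] states that $P_t$ is a contraction from $L^{1+e^{-2t}}$ to $L^2$. Applying it to the last term, followed by Hölder's inequality, proves (16).

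Now consider any sequence of $Q$-tuples of nonnegative $H^1$ functions, in arbitrary dimensions. We obtain

$$\|u_a\|\to1,\quad\langle u_a,u_{a'}\rangle\to0\ \ (a\ne a')\quad\Longrightarrow\quad\liminf\frac1Q\sum_a\|\nabla u_a\|^2\ge\mathcal G_Q. \qquad (17)$$

To see this, pass to a subsequence attaining the lower limit, which we may assume is finite. Fix small $\delta,t>0$ and take $v_a=(u_a-\delta)_+$. Then $\|V\|^2\le\sum_a\|\nabla u_a\|^2$, and Markov's inequality gives $\Pr(O)\to0$. Moreover,

$$\|(h_a)_+\|\ge\frac{\langle h_a,v_a\rangle}{\|v_a\|}\ge1-\delta-o(1).$$

By (16), $\|(g_a)_+\|\ge1-\delta-\sqrt{Qt}\,\|V\|-o(1)$, and the total energy of the $(g_a)_+$ is at most $(1+o(1))\|V\|^2$. Normalize these functions and use them in (1). Taking the limit along the sequence, and then letting $\delta,t\to0$, proves (17).

## Threshold converse

Consider a sequence of registers of arbitrary sizes, with distributions $p_1,\ldots,p_Q$ and disjoint decoding regions $\Omega_a$ such that $p_a(\Omega_a)\to1$. We prove that

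$$\liminf\frac1Q\sum_a\Phi(p_a)\ge4\gamma\mathcal G_Q. \qquad (18)$$

Pass to a subsequence attaining the lower limit. We may assume $\Phi(p_a)\le C$ for a constant $C$.

*Discarding a bounded number of cells.* Let $\phi$ be the functional $\Phi$ for one cell. It is lower semicontinuous, and by irreducibility it is infinite on the boundary of the probability simplex. For every $T>0$, the set $\{\phi\le T\}$ is therefore a compact subset of the interior. All distributions in this set have entries at least some $\beta(T)>0$.

The edges that change cell $i$ contribute $\mathbb E_{p_a}\phi(p_a(\cdot\mid S_{-i}))$ to $\Phi(p_a)$, where $S_{-i}$ denotes the other cells. Let $\Omega_a'$ consist of those $s_{-i}$ whose completions all lie in $\Omega_a$. These sets are disjoint. Outside $\Omega_a'$, either the conditional value of $\phi$ exceeds $T$, or the conditional probability of lying outside $\Omega_a$ is at least $\beta(T)$. The marginal $p_a'$ on the other cells thus satisfies

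$$1-p_a'(\Omega_a')\le\frac CT+\frac{1-p_a(\Omega_a)}{\beta(T)}.$$

Since $T$ is arbitrary, the error still tends to zero. The log-sum inequality gives $\Phi(p_a')\le C$, so this step can be repeated. Discarding any bounded number of cells therefore preserves vanishing error, uniformly over the choice of cells.

*Removing large influences.* Let $\psi_a=\sqrt{p_a/\mu}$. By (12), $\mathrm{Inf}(\psi_a)\le\Phi(p_a)/(4\gamma)\le C'$, where $C'=C/(4\gamma)$. For fixed $\varepsilon'>0$, at most $QC'/\varepsilon'$ cells have influence greater than $\varepsilon'$ on some $\psi_a$. Discard them.

The amplitude of the resulting marginal is the $L^2(\mu)$ norm of $\psi_a$ over the discarded cells. An influence is half the mean squared change under resampling of one cell. The triangle inequality for this norm therefore shows that no remaining influence increases.

Let $\varepsilon'\to0$ slowly enough that the decoding error still vanishes, and denote the new amplitudes by $\psi_a'$. They are nonnegative, have unit norm and satisfy

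$$\max_i\mathrm{Inf}_i(\psi_a')\to0,\qquad \mathrm{Inf}(\psi_a')\le\frac{\Phi(p_a)}{4\gamma}.$$

Their pairwise inner products tend to zero, by Cauchy–Schwarz on a decoding region and on its complement.

*Passing to Gaussian variables.* Choose an orthonormal basis $1,\chi_1,\chi_2,\ldots$ for functions of one cell, and expand $\psi_a'$ in the product basis. Retain the terms involving at most $d$ cells, and call the result $R_a$. Then $\|\psi_a'-R_a\|^2\le C'/d$. In particular, $\|(R_a)_-\|^2\le C'/d$.

Replace the variables $\chi_k(s_i)$ in $R_a$ by independent standard Gaussians, obtaining a polynomial $U_a$. Orthogonality gives

$$\langle U_a,U_{a'}\rangle=\langle R_a,R_{a'}\rangle,\qquad \|\nabla U_a\|^2=\mathrm{Inf}(R_a)\le\frac{\Phi(p_a)}{4\gamma}.$$

We use the following form of the invariance principle (Ref. 12, Theorem 3.18). Fix the one-cell probability space, a degree $d$ and a $C^3$ test function with bounded third derivative. For polynomials of degree at most $d$ and variance at most one, the Gaussian replacement changes the mean of the test function by an amount that tends to zero with the largest influence, uniformly in the number of cells.

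The function $y\mapsto y_-^2$ is a uniform limit of such test functions, by convolution with a smooth symmetric kernel. Hence $\limsup\|(U_a)_-\|^2\le C'/d$ for each fixed $d$. Let $d\to\infty$ sufficiently slowly. Then $u_a=(U_a)_+$ satisfy the hypotheses of (17), and their energies are at most $\Phi(p_a)/(4\gamma)$. This proves (18).

Equation (18) holds for every sequence with vanishing error. Thus, for any $\sigma'<\sigma_Q$, there is an $\varepsilon_0>0$, independent of $M$, such that decoding error at most $\varepsilon_0$ forces $(1+1/\rho)Q^{-1}\sum_a\Phi(p_a)\ge\sigma'$. Equation (14) gives

$$\Sigma\ge\sigma'(\tau-t_0)-\ln Q.$$

Choosing $\sigma<\sigma'<\sigma_Q$ and then $\tau_0$ large proves the converse.

## Construction and exponential retention

We first realize a prescribed distribution $\pi=f\mu>0$ by aggregate detailed balance, as in Ref. 6 but with a separate rate on each edge. Suppose every edge has $x=|\ln(f(s)/f(s'))|<\ln(1+\rho)$. Repair towards larger $f$ at $\rho$ times the noise rate. In the opposite direction use $b$ times the noise rate, where

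$$b=(1+\rho)e^{-x}-1\in(0,\rho].$$

The total fluxes in the two directions agree, so $\pi$ is stationary. Noise and repair carry opposite currents of magnitude $J$. Their combined entropy production on the edge is

$$J\ln\frac\rho b=4\left(1+\frac1\rho\right)(1+O(x))\,c_e\left[\sqrt{f(s)}-\sqrt{f(s')}\right]^2 \qquad (19)$$

as $x\to0$, with a constant depending only on $\rho$.

*Choice of the distribution.* Take nearly optimal functions $u_a$ in (1). By truncating and renormalizing, we may assume that they are bounded. Apply the separation construction with $v_a=u_a$, so that $\Pr(O)=0$ and $(h_a)_+=u_a$. The resulting $g_a$ are smooth and bounded, with bounded first and second derivatives. By (16),

$$\sum_a\|\nabla(g_a)_+\|^2\le\sum_a\|\nabla u_a\|^2.$$

Choosing $t$ and $\delta>0$ small makes every $\nu_a=\|(g_a-\delta)_+\|$ as close to one as desired.

Let $\chi$ be a mean-zero, unit-variance eigenfunction of the one-cell noise with relaxation rate $\gamma$. Form $n$ groups of $N=\lfloor M/n\rfloor$ cells, and let $y_k$ be $N^{-1/2}$ times the sum of $\chi(s_i)$ over group $k$. Leftover cells do not enter these sums. Decode to the index maximizing $g_a(y)$, breaking ties by index, and call the decoding regions $\Omega_a$.

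Put $g=\max_ag_a$. For a small constant $\eta>0$, define

$$\Theta(z)=\frac{\ln(1+e^{\eta\sqrt Nz})}{\eta\sqrt N},\qquad w(s)=\Theta(g(y)-\delta).$$

With $\mathcal Z_a=\mathbb E_\mu[w^2\mathbf 1_{\Omega_a}]$, take

$$f(s)=\frac{w(s)^2}{Q\mathcal Z_a}\qquad(s\in\Omega_a). \qquad (20)$$

Every region has stationary probability $1/Q$. Encoding message $a$ by $\pi(\cdot\mid\Omega_a)$ therefore gives a correctly decoded initial state and an exactly stationary physical ensemble.

We have $0<\Theta'\le1$ and $\Theta'/\Theta\le\eta\sqrt N$, and $\Theta(z)\to z_+$ uniformly. Since at most one $g_a$ is positive, $(g-\delta)_+\mathbf 1_{\Omega_a}=(g_a-\delta)_+$. The central limit theorem then gives $\mathcal Z_a\to\nu_a^2$. One transition changes each $g_a(y)$ by $O(N^{-1/2})$, so every edge satisfies

$$x\le C_1\eta+\max_{a,a'}|\ln(\mathcal Z_a/\mathcal Z_{a'})|,$$

where $C_1$ does not depend on $N$ or $\eta$. Given any small $x_0>0$, choose $t$ and $\delta$ first, and then $\eta$, so that $x\le x_0$ for all large $N$. The repair rates are then admissible.

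*Hazard.* Call an edge outer if $g\le\delta/2$ at both ends. On every other edge, for large $N$, some $g_a$ exceeds $\delta/4$ at both ends, and both ends lie in $\Omega_a$. All decoder changes therefore occur on outer edges.

At the ends of these edges, $f=O(e^{-\eta\delta\sqrt N})$. The total conductance is $O(M)$. Hence both $\kappa$ and the outer-edge contribution to $\mathcal E(\sqrt f)$ are $O(Me^{-\eta\delta\sqrt N})$.

*Dissipation.* On a remaining edge in $\Omega_a$, the squared increment of $\sqrt f$ is at most that of $g_a$, divided by $Q\mathcal Z_a$. Take a continuous cutoff $0\le\omega\le1$ that vanishes on $(-\infty,0]$ and equals one on $[\delta/4,\infty)$. Put

$$\Gamma(z)=\tfrac12\sum_{z'}L(z,z')[\chi(z')-\chi(z)]^2,$$

whose equilibrium mean is $\gamma$. By Taylor expansion, the conductance-weighted sum of the squared increments of $g_a$ over these edges is at most

$$\mathbb E_\mu\left[\omega(g_a(y))\sum_{k=1}^n(\partial_kg_a(y))^2\,\frac1N\sum_{i\in\text{group }k}\Gamma(s_i)\right]+O(N^{-1/2}).$$

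The law of large numbers and the central limit theorem bound its limit by $\gamma\|\nabla(g_a)_+\|^2$. Equation (19) now gives

$$\limsup_{M\to\infty}\sigma_{\mathrm{ss}}\le4\gamma\left(1+\frac1\rho\right)\frac{1+O(x_0)}{\min_a\nu_a^2}\;\frac1Q\sum_a\|\nabla u_a\|^2.$$

The right side can be made arbitrarily close to $\sigma_Q$. With the hazard estimate, this proves (3).

## Stationary hazard bounds

*Proof of (6).* Let $p=f\mu$ be the stationary register marginal. Equation (13), with $\dot D=0$ and $\theta=2/\rho$, gives $\sigma_{\mathrm{ss}}\ge(1+1/\rho)\Phi(p)$.

Set $h=\sqrt f$ on one decoding region and $h=-\sqrt f$ on the other. Then $\mathbb Eh^2=1$ and $\mathbb E[h|h|]=0$. On an edge between the regions, the squared increment of $h$ exceeds that of $\sqrt f$ by $4\sqrt{f(s)f(s')}\le2[f(s)+f(s')]$. The sum of $c_e[f(s)+f(s')]$ over these edges is the noise contribution to $\kappa$. Equations (9) and (12) therefore give

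$$2\lambda\le\mathcal E(h)\le\mathcal E(\sqrt f)+2\kappa\le\tfrac14\Phi(p)+2\kappa.$$

This proves (6) and the lower bound in (7).

*Upper bound in (7).* Take $M$ odd and decode by the sign of $m$. Choose $f=w^2/\mathbb E_\mu w^2$ with $w=\max\{|m|,\ell\}$, where $\ell$ is an odd integer of order $\ln M$. The normalization satisfies $\mathbb E_\mu w^2\ge M$.

On a uniformly chosen edge, let $m_0$ be the sum of the $M-1$ unchanged bits. The squared increment of $w$ is four if $|m_0|>\ell$, and zero otherwise. In the first case $x=O(1/|m_0|)$, so the repair rates above are admissible for large $M$. The total conductance is $\lambda M/2$. Equation (19) and the local limit theorem give

$$\frac{\sigma_{\mathrm{ss}}}{\sigma_2}\le\mathbb E\left[\left(1+\frac{C_2}{|m_0|}\right)\mathbf 1_{|m_0|>\ell}\right]\le1-\frac{c_1\ell}{\sqrt M}+\frac{C_3\ln M}{\sqrt M},$$

with positive constants depending only on $\rho$. Choose $\ell$ to be a sufficiently large multiple of $\ln M$, rounded to an odd integer. The right side is then at most $1-(\ln M)/\sqrt M$. Decoder changes occur exactly on edges with $m_0=0$, so

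$$\kappa=\frac{(1+\rho)\lambda M\Pr(m_0=0)\,\ell^2}{\mathbb E_\mu w^2}=O\!\left(\frac{\lambda\ln^2M}{\sqrt M}\right).$$

Taking the largest odd $M$ with $(\ln M)/\sqrt M\ge\Delta$ proves the upper bound.

*Proof of (8).* Let $p_1,p_2$ be the stationary marginal conditioned on the two decoding regions. Their mean relative entropy with respect to $\mu$ is $D+\ln2$, and $D\le\sigma_{\mathrm{ss}}/(4\lambda)$. Marton's inequality[15] states that a distribution of relative entropy $D'$ can be coupled to the product measure $\mu$ with mean Hamming distance at most $\sqrt{MD'/2}$. Thus $p_1$ and $p_2$ can be coupled with mean distance at most

$$W=\sqrt{2M\left(\frac{\sigma_{\mathrm{ss}}}{4\lambda}+\ln2\right)}.$$

Let $\pi_k$ be the stationary probability of being at distance $k$ from the opposite decoding region. Markov's inequality gives $\sum_{k\le2W}\pi_k\ge1/2$.

Every configuration at distance $k+1\ge2$ has a neighbour at distance $k$. Stationary flux balance between these levels implies $\lambda\pi_{k+1}\le\lambda M(1+\rho)\pi_k$. Summing the geometric series gives $1/2\le\pi_1[M(1+\rho)]^{2W}$. Since $\kappa\ge\lambda\pi_1$, equation (8) follows.

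## Large message sets

Let $\Lambda(\zeta)$ be the lowest Dirichlet eigenvalue of $-\partial_y^2+y\partial_y$ on $(\zeta,\infty)$. It increases with $\zeta$, and equals $k$ at the largest zero of the probabilists' Hermite polynomial of degree $k$. That zero is $2\sqrt k-(\xi+o(1))k^{-1/6}$ (Ref. 16, Section 6.32). Therefore

$$\Lambda(\zeta)=\frac{\zeta^2}4+(\xi+o(1))\left(\frac{\zeta^2}4\right)^{1/3}. \qquad (21)$$

The Gaussian Faber–Krahn inequality[17] states that a nonnegative $u\in H^1$ satisfies $\|\nabla u\|^2\ge\Lambda(\zeta)\|u\|^2$ whenever $\{u>0\}$ has measure at most that of $(\zeta,\infty)$. Choose $\zeta$ so that this measure is $(\ln Q)/Q$. At most $Q/\ln Q$ of the disjoint positivity sets in (1) have larger measure. Hence

$$\mathcal G_Q\ge\left(1-\frac1{\ln Q}\right)\Lambda(\zeta),\qquad \frac{\zeta^2}4=\tfrac12\ln Q-O(\ln\ln Q).$$

For the upper bound, take $n=Q$ and $\zeta^2/2=\ln Q+\ln\ln Q$. Let $v$ be the ground state on $(\zeta,\infty)$, extended by zero, and let $\omega(y)=\min\{1,\zeta(\zeta-y)_+\}$. The functions $v(y_a)\prod_{k\ne a}\omega(y_k)$ are pairwise disjoint. Each has Rayleigh quotient

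$$\Lambda(\zeta)+(Q-1)\frac{\|\omega'\|^2}{\|\omega\|^2}=\Lambda(\zeta)+O(Q\zeta e^{-\zeta^2/2})=\Lambda(\zeta)+o(1).$$

Inserting the two choices of $\zeta$ into (21) proves (10). Equation (11) then follows from (2).

## References

1. Landauer, R. Irreversibility and heat generation in the computing process. *IBM J. Res. Dev.* **5**, 183–191 (1961).
2. Freitas, N., Proesmans, K. & Esposito, M. Reliability and entropy production in nonequilibrium electronic memories. *Phys. Rev. E* **105**, 034107 (2022).
3. Murphy, C. P., Nicholson, S. B., Freitas, N., Penocchio, E. & Gingrich, T. R. Dissipation-reliability tradeoff for stochastic CMOS bits in series. arXiv:2603.04658 (2026).
4. Horowitz, J. M., Zhou, K. & England, J. L. Minimum energetic cost to maintain a target nonequilibrium state. *Phys. Rev. E* **95**, 042102 (2017).
5. Gopalakrishnan, S. Thermodynamic cost of locally maintaining a steady state. arXiv:2610.38925 (2026).
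6. Tanabe, K. Thermodynamic limits of information storage under persistent noise. arXiv:2611.35518 (2026).
7. Conti, M., Terracini, S. & Verzini, G. On a class of optimal partition problems related to the Fučík spectrum and to the monotonicity formulae. *Calc. Var. Partial Differ. Equ.* **22**, 45–72 (2005).
8. Friedland, S. & Hayman, W. K. Eigenvalue inequalities for the Dirichlet problem on spheres and the growth of subharmonic functions. *Comment. Math. Helv.* **51**, 133–161 (1976).
9. Beck, T. & Jerison, D. The Friedland–Hayman inequality and Caffarelli's contraction theorem. arXiv:2102.00571 (2021).
10. Salato, E. A self-contained proof of the Alt–Caffarelli–Friedman monotonicity formula. arXiv:2506.13473 (2025).
11. Latała, R. & Oleszkiewicz, K. On the best constant in the Khinchin–Kahane inequality. *Studia Math.* **109**, 101–104 (1994).
12. Mossel, E., O'Donnell, R. & Oleszkiewicz, K. Noise stability of functions with low influences: invariance and optimality. *Ann. Math.* **171**, 295–341 (2010).
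13. Diaconis, P. & Saloff-Coste, L. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* **6**, 695–750 (1996).
14. Nelson, E. The free Markoff field. *J. Funct. Anal.* **12**, 211–227 (1973).
15. Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* **32**, 445–446 (1986).
16. Szegő, G. *Orthogonal Polynomials* 4th edn (American Mathematical Society, 1975).
17. Ehrhard, A. Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. *Ann. Sci. Éc. Norm. Supér.* **17**, 317–332 (1984).
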